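# A short proof of the multistage risk-trading equilibrium theorem for polyhedral risk sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Philpott, Ferris and Wets showed that a risk-averse social plan for a hydro-thermal system, together with the prices that it gives rise to, is a competitive equilibrium. Their theorem is set in a finite scenario tree, where the agents have intersecting polyhedral risk sets and trade a complete set of Arrow-Debreu securities. We give a short proof under the same hypotheses. One substitution separates each agent's problem into a dispatch problem and a hedging problem, and Farkas' lemma then supplies optimal hedges that clear the market. No backward induction, auxiliary trading problems or multipliers for the agents are needed, and zero probabilities are allowed. Under a constraint qualification, we also show that the prices exist if the social risk sets are strictly positive or if producers' outputs are nonnegative.

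## 1 Introduction

A hydro generator in a wholesale electricity market must release water before future inflows are known. Risk-averse generators and consumers may fear different inflow sequences, so their decisions need not add up to a social optimum. If they can trade risk, then a common valuation of future outcomes may emerge. A regulator can then compute a competitive benchmark by solving a single planning problem.

For the coherent risk measures of Artzner et al. [2], this valuation lies in the intersection of the agents' risk sets, as shown by Heath and Ku [8], Cherny [5], and Ralph and Smeers [12]. The multistage result that concerns us is due to Philpott, Ferris and Wets [11, Theorem 11]. Suppose that the agents' polyhedral risk sets intersect at each node of a finite tree, that the planner uses these intersections, and that the market for risk is complete. Then an optimal plan and the prices that it gives rise to form an equilibrium, for suitable trades in securities.

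The proof in [11] first treats the planner's recursion and prunes nodes of probability zero. It then introduces a trading program and its dual at each node, and solves these by induction from the leaves. Finally it constructs multipliers for every agent and identifies the Lagrangian of a joint trading problem, which it decouples.

Ferris and Philpott [6] revisit the theorem in a richer storage model and also prove a converse. Their main statements assume strictly monotone risk measures. As we recall it, their argument works through the Karush-Kuhn-Tucker conditions of the planner and the agents. We did not have that proof at hand, so our step-by-step comparison is with [11] only. Gérard, Leclère and Philpott [7] prove a two-stage converse, and quote [11] for the direction studied here.

Our proof takes as an agent's variable the risk that remains after hedging, in place of the hedge itself. The agent's objective becomes an expected dispatch cost plus a nonnegative term that depends only on this residual risk. It is then enough to divide the planner's residual risk into shares that the agents find acceptable. The agents' risk-adjusted future costs, which [11] builds by induction, can all be set to the same fraction of the planner's.

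The ingredients are known. Adding acceptance sets to pool risk is standard in risk sharing; see Barrieu and El Karoui [3] and, for polyhedral sets, Liebrich and Svindland [10]. Cheridito, Delbaen and Kupper [4] decompose time-consistent acceptance sets over time. Dynamic risk sharing is studied on finite trees by Jobert and Rogers [9], and by backward recursion in [14]. The freedom to shift constants between trades and future costs is noted in [11], after Theorem 11. Our contribution is the short argument that these ideas give when combined. Apart from the planner's Lagrange multipliers, it uses only Farkas' lemma and the equivalence of the vertex and inequality descriptions of a polytope.

Section 2 describes the planning problem and derives its prices. Section 3 proves the theorem. Section 4 treats the existence of prices and gives two examples, and section 5 concludes.

## 2 Multistage social planning

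We use the model of [11]. A finite scenario tree has nodes $\mathcal N$, root $0$ and leaves $\mathcal L$. Node $n$ has parent $n-$ and set of children $n+$. For $p\in\mathbb R^{n+}$ and a function $y$ on nodes, write
$$p\cdot y=\sum_{m\in n+}p(m)y(m),$$
and let $y_{n+}$ be the restriction of $y$ to $n+$.

Each agent $a$ in a finite set $\mathcal A$ chooses actions $u_a(n)$ satisfying
$$u_a(n)\in\mathcal U_a,\qquad x_a(n)=x_a(n-)-u_a(n)+\omega_a(n)\in\mathcal X_a,\qquad n\in\mathcal N .$$
The inflows $\omega_a(n)$, the initial storage $x_a(0-)$ and the polyhedral sets $\mathcal U_a,\mathcal X_a$ are given. Let $F_a$ be the set of these policies $u_a$, and let $F=\prod_aF_a$. Agent $a$ has a real-valued convex cost $C_a$ and a real-valued concave output $g_a$. A *consumer* has $g_a(u)=u$, $\mathcal U_a=(-\infty,0]$ and $\mathcal X_a=\mathbb R$. Total cost and net supply are
$$C_u(n)=\sum_aC_a(u_a(n)),\qquad G_u(n)=\sum_ag_a(u_a(n)).$$

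At each $n\notin\mathcal L$, agent $a$ has a *risk set* $\mathcal D_a(n)$, which is a polytope of probability vectors on $n+$. The planner uses $\mathcal D_s(n)=\bigcap_a\mathcal D_a(n)$.

**Assumption 1** *Each $\mathcal D_s(n)$ is nonempty.*

A polytope is the same as a bounded intersection of finitely many closed half-spaces [13, Theorem 19.1]. So $\mathcal D_s(n)$ is a polytope, say with vertices $p_s^k$, $k\in K_s(n)$. Let $\Theta$ be the space of functions on $\mathcal N$ that vanish on $\mathcal L$. The planning problem SP is to minimize $C_u(0)+\theta(0)$ over $(u,\theta)\in F\times\Theta$, subject to
$$\theta(n)\ge p_s^k\cdot(C_u+\theta),\qquad k\in K_s(n),\ n\notin\mathcal L,\tag{1}$$
$$G_u(n)\ge0,\qquad n\in\mathcal N.\tag{2}$$
We denote a solution by $(u^s,\theta^s)$, and write $C^s=C_{u^s}$ and $G^s=G_{u^s}$.

Throughout [11], a constraint qualification is assumed so that solutions of the convex program SP satisfy the Karush-Kuhn-Tucker conditions. We use it in the following form (see [13, Theorem 28.3]).

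**Assumption 2** *Each solution of SP has multipliers $\gamma^k(n)\ge0$ for (1) and $\lambda(n)\ge0$ for (2). That is, complementary slackness holds and the solution minimizes the Lagrangian over $F\times\Theta$.*

**Acceptable costs** Call a function $y$ on $\mathcal N\setminus\{0\}$ *acceptable* to agent $a$ if
$$p\cdot y\le0\quad\text{for all }p\in\mathcal D_a(n)\text{ and all }n\notin\mathcal L .$$
Let $Y_a$ be the set of such functions, and define $Y_s$ in the same way from $\mathcal D_s$. Put $\Delta\theta(m)=\theta(m)-\theta(m-)$. Since probabilities sum to one, (1) says exactly that $C_u+\Delta\theta\in Y_s$.

Write $\langle\sigma,y\rangle=\sum_{m\ne0}\sigma(m)y(m)$. For any $\sigma$ with $\sigma(0)=1$ and any $\theta\in\Theta$, collecting the coefficients of $\theta(n)$ gives
$$\theta(0)+\langle\sigma,\Delta\theta\rangle=\sum_{n\notin\mathcal L}\theta(n)\Big(\sigma(n)-\sum_{m\in n+}\sigma(m)\Big).\tag{3}$$

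Risk prices $\mu(m)\ge 0$, $m\neq0$, *generate* weights $\sigma(0)=1$ and $\sigma(m)=\sigma(m-)\mu(m)$. Call $\mu$ *admissible* if $\mu_{n+}\in\mathcal D_s(n)$ for all $n\notin\mathcal L$. For admissible $\mu$,
$$\langle\sigma,\Delta\theta\rangle=-\theta(0)\quad(\theta\in\Theta),\qquad\qquad\langle\sigma,y\rangle\le0\quad(y\in Y_a).\tag{4}$$
The equation follows from (3). The inequality holds because $\langle\sigma,y\rangle=\sum_{n\notin\mathcal L}\sigma(n)\,\mu_{n+}\cdot y$ and $\mu_{n+}\in\mathcal D_a(n)$.

**Prices** Given energy prices $\pi$ and weights $\sigma$, the net cost of agent $a$ and its weighted total are
$$Z_a(n)=C_a(u_a(n))-\pi(n)g_a(u_a(n)),\qquad L_a(u_a)=\sum_{n\in\mathcal N}\sigma(n)Z_a(n).$$
We write $Z_a^s$ for $Z_a$ at $u_a=u_a^s$.

Theorem 11 of [11] supposes that the plan gives rise to worst-case probabilities $\mu$ and to prices $\pi$, with $\sigma\pi$ the multipliers of (2). We spell this hypothesis out.

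**Definition 3** *A solution $(u^s,\theta^s)$ of SP gives rise to $(\mu,\pi)$ if, with $\sigma$ generated by $\mu$:*

*(a) $\mu$ is admissible and $\langle\sigma,C^s\rangle=\theta^s(0)$;*

*(b) $0\le G^s(n)\perp\pi(n)\ge0$ for all $n$;*

*(c) $u^s$ minimizes the Lagrangian $\sum_n\sigma(n)\big(C_u(n)-\pi(n)G_u(n)\big)=\sum_aL_a(u_a)$ over $F$.*

In [11], $\mu_{n+}$ attains the maximum in the recursion $\theta^s(n)=\max_{p\in\mathcal D_s(n)}p\cdot(C^s+\theta^s)$. Thus $\mu_{n+}\cdot(C^s+\Delta\theta^s)=0$ for each $n\notin\mathcal L$. Summing with weights $\sigma(n)$ and using (4) gives (a). Condition (b) is equation (7) of [11], and (c) says that the plan solves the problem called SPL there. The next lemma obtains all three directly from the planner's multipliers.

**Lemma 4** *Under Assumptions 1 and 2, let $(u^s,\theta^s)$ solve SP with multipliers $(\gamma,\lambda)$, and put*
$$\sigma(0)=1,\qquad\sigma(m)=\sum_{k\in K_s(n)}\gamma^k(n)p_s^k(m),\quad m\in n+.$$
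*Let $\pi(n)=\lambda(n)/\sigma(n)$ if $\sigma(n)>0$, and $\pi(n)=0$ otherwise. Then $\sigma$ is generated by some $\mu$ satisfying (a), condition (b) holds, and $u^s$ minimizes*
$$\sum_n\big(\sigma(n)C_u(n)-\lambda(n)G_u(n)\big)\tag{5}$$
*over $F$. In particular, if $\lambda=\sigma\pi$, as supposed in [11], then the plan gives rise to $(\mu,\pi)$.*

**Proof.** The Lagrangian of SP is
$$C_u(0)+\theta(0)+\langle\sigma,C_u+\Delta\theta\rangle-\sum_n\lambda(n)G_u(n),$$
which is (5) plus the linear function (3) of $\theta$. Since a minimum exists, that linear function vanishes on $\Theta$. Hence $u^s$ minimizes (5), and
$$\sigma(n)=\sum_{m\in n+}\sigma(m)=\sum_k\gamma^k(n),\qquad n\notin\mathcal L.$$
So $\sigma_{n+}=\sigma(n)\mu_{n+}$ for some $\mu_{n+}\in\mathcal D_s(n)$, which can be any point of that set if $\sigma(n)=0$. Complementary slackness for (1) gives $\langle\sigma,C^s+\Delta\theta^s\rangle=0$, which is (a) by (4). Complementary slackness for (2) gives (b). ∎

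## 3 Risk trading by sharing acceptable costs

Agent $a$ now buys $W_a(m)\in\mathbb R$ Arrow-Debreu securities for each $m\ne0$, each paying one unit in node $m$. As in [11], the agent's problem SPM($a$) is to minimize
$$Z_a(0)+\theta_a(0)+\langle\sigma,W_a\rangle$$
over $u_a\in F_a$, $\theta_a\in\Theta$ and $W_a$, subject to
$$\theta_a(n)+p\cdot W_a\ge p\cdot(Z_a+\theta_a),\qquad p\in\mathcal D_a(n),\ n\notin\mathcal L.\tag{6}$$
It is equivalent to impose (6) only at the vertices of $\mathcal D_a(n)$.

**Definition 5** *Prices $(\mu,\pi)$ and decisions $(u_a,\theta_a,W_a)$, $a\in\mathcal A$, form a multistage risk-trading equilibrium if each agent's decisions solve SPM($a$), with $\sigma$ generated by $\mu$, and*
$$0\le G_u(n)\perp\pi(n)\ge0\quad(n\in\mathcal N),\qquad 0\le-\sum_aW_a(m)\perp\mu(m)\ge0\quad(m\ne0).$$

We need Farkas' lemma [13, Corollary 22.3.1]: *if $H\subset\mathbb R^d$ is finite, and $p\cdot y\le0$ for every $p$ satisfying $p\cdot h\le0$ for all $h\in H$, then $y$ is a nonnegative combination of elements of $H$.* It yields the following case of the classical formula for the polar of an intersection of cones.

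**Lemma 6** *Every $y\in Y_s$ can be written as $y=\sum_ay_a$ with $y_a\in Y_a$.*

**Proof.** The sets $n+$ partition $\mathcal N\setminus\{0\}$, so we may treat each one separately. Fix $n\notin\mathcal L$. For vectors $p$ that sum to one, an inequality $p\cdot b\le\beta$ is the same as $p\cdot(b-\beta\mathbf 1)\le0$. Hence
$$\mathcal D_a(n)=\{p:\ p\cdot\mathbf 1=1,\ \ p\cdot h\le0\text{ for all }h\in H_a\}$$
for a finite set $H_a$, in which we include the negatives of the unit vectors.

Suppose that $p\cdot h\le0$ for all $h\in\bigcup_aH_a$. Then $p\ge0$, so $p$ is zero or a positive multiple of a point of $\mathcal D_s(n)$. Therefore $p\cdot y\le0$. By Farkas' lemma,
$$y_{n+}=\sum_a\sum_{h\in H_a}t_{a,h}\,h,\qquad t_{a,h}\ge0.$$
Define $y_a$ on $n+$ to be the inner sum. Then $p\cdot y_a\le0$ for all $p\in\mathcal D_a(n)$. ∎

We can now prove Theorem 11 of [11].

**Theorem 7** *Let the agents have polyhedral risk sets satisfying Assumption 1, and let $(u^s,\theta^s)$ be a solution of SP that gives rise to $(\mu,\pi)$. Then there are $\theta_a$ and $W_a$, with $\sum_aW_a=0$, such that $(\mu,\pi)$ and $(u_a^s,\theta_a,W_a)$, $a\in\mathcal A$, form a multistage risk-trading equilibrium.*

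**Proof.** In SPM($a$), replace the variable $W_a$ by $y_a$, where
$$W_a=Z_a+\Delta\theta_a-y_a.\tag{7}$$
Constraint (6) becomes $y_a\in Y_a$. By the equation in (4), the objective becomes
$$L_a(u_a)-\langle\sigma,y_a\rangle.\tag{8}$$
The variable $\theta_a$ has dropped out. Since $F$ is a product, (c) shows that $u_a^s$ minimizes $L_a$ over $F_a$. Also $\langle\sigma,y_a\rangle\le0$ on $Y_a$ by (4). So $u_a^s$ is optimal together with any $\theta_a\in\Theta$ and any $y_a\in Y_a$ for which $\langle\sigma,y_a\rangle=0$.

By (1), $C^s+\Delta\theta^s\in Y_s$, and so Lemma 6 gives
$$C^s+\Delta\theta^s=\sum_ay_a,\qquad y_a\in Y_a.$$
The numbers $\langle\sigma,y_a\rangle$ are nonpositive. By (4) and (a) their sum is $\langle\sigma,C^s\rangle-\theta^s(0)=0$, so each is zero.

Take these $y_a$, put $u_a=u_a^s$ and $\theta_a=\theta^s/|\mathcal A|$, and define $W_a$ by (7). Every agent then solves SPM($a$). By (b), the energy market clears and $\sum_aZ_a^s=C^s$. Finally,
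$$\sum_aW_a=C^s+\Delta\theta^s-\sum_ay_a=0.\qquad∎$$

Nothing has been lost by using Definition 3. For a worst-case $\mu$, conditions (b) and (c) are *necessary* for the conclusion. Condition (b) is part of Definition 5. For (c), an agent can change $u_a$ while holding $\theta_a$ and $y_a$ fixed, so by (8) an optimal $u_a^s$ must minimize $L_a$. Theorem 7 therefore covers every worst-case $\mu$ and every $\pi$ that support the plan.

Problem SPM($a$) charges for all securities at the root. As in Arrow [1], this is equivalent to trading one step at a time. Suppose that $W_a'(m)$ securities are bought in node $m-$ at price $\mu(m)$. The payment $P_a(n)=\mu_{n+}\cdot W_a'$ is then added to $Z_a(n)$, with $P_a=0$ on $\mathcal L$. Setting $W_a=W_a'-P_a$ on $\mathcal N\setminus\{0\}$ gives $\langle\sigma,W_a\rangle=P_a(0)$, and turns this problem into SPM($a$). The linear map $W_a'\mapsto W_a$ is triangular with unit diagonal and is the same for all agents. Thus $\sum_aW_a=0$ if and only if $\sum_aW'_a=0$, and Theorem 7 holds for sequential trading too.

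## 4 Existence of prices and examples

The proof of the theorem is complete. Like [11, Theorem 11], it supposes that the plan gives rise to prices. We now give two settings in which this is automatic.

**Corollary 8** *Suppose that Assumptions 1 and 2 hold, and that either*

*(i) every vector in every $\mathcal D_s(n)$ is strictly positive, or*

*(ii) every agent is a consumer or has $g_a\ge0$ on $\mathcal U_a$.*

*Then every solution of SP gives rise to some $(\mu,\pi)$, and its actions are part of a multistage risk-trading equilibrium.*

**Proof.** Take $\mu,\sigma,\pi$ from Lemma 4. By Theorem 7 it is enough to check (c). In case (i) we have $\sigma>0$, so $\lambda=\sigma\pi$ and (c) holds.

In case (ii), note that (5) separates by agent, and that a consumer's part separates further by node. Let $n$ be a node with $\sigma(n)=0<\lambda(n)$. A consumer minimizes $-\lambda(n)u_a(n)$ there, so $u_a^s(n)=0$. Complementary slackness gives $G^s(n)=0$, and hence $g_a(u_a^s(n))=0$ for every other agent as well.

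Replacing $\lambda$ by $\sigma\pi$ in (5) deletes the terms $-\lambda(n)g_a(u_a(n))$ at exactly these nodes. A consumer's remaining terms are still minimized by $u^s_a$. For any other agent, the deletion adds a nonnegative function that vanishes at $u_a^s$, so $u_a^s$ remains a minimizer. This is (c). ∎

The following examples show why some care with prices is needed. Each has a root and two leaves, numbered 1 and 2.

**Example 1** *When the worst case is not unique, $\mu$ cannot be an arbitrary worst case.* Let every risk set consist of the probability vectors with $\frac14\le p(1)\le\frac34$. Hydro generators $a=1,2$ have $C_a=0$, $g_a(u)=u$, $\mathcal U_a=[0,5]$, $\mathcal X_a=[0,\infty)$ and initial storage 5. Generator $a$ receives an inflow of 5 in leaf $a$ and none elsewhere. One consumer has cost $\frac12(u+10)^2$.

If the root releases are $r_1$ and $r_2$, then supply is at most $10-r_2$ in leaf 1 and at most $10-r_1$ in leaf 2. Weighting the leaves equally bounds the planner's objective below by
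$$\tfrac12(10-r_1-r_2)^2+\tfrac14(r_1^2+r_2^2).$$
This has minimum 10 at $r_1=r_2=4$. The plan with these releases and consumption $(8,6,6)$ attains the bound. Both leaves cost 8, so every admissible $\mu$ is a worst case.

Condition (c) for the consumer forces $\pi=(2,4,4)$. Generator 1 can move a little water in either direction between the root and leaf 2, so (c) also forces $2=4\mu(2)$. Among the worst cases, only $\mu=(\frac12,\frac12)$ supports the plan. This is why Lemma 4 takes $\mu$ from the multipliers.

Since the agents here have the same risk set, we may take equal shares $y_a$ in the proof of Theorem 7. The equilibrium trades are then $W_a=Z_a^s-C^s/3$.

**Example 2** *Assumptions 1 and 2 alone do not guarantee prices.* Let every risk set be $\{(1,0)\}$. A hydro generator serves a fixed load of one unit, so that $g_1(u)=u-1$. It has $C_1=0$, $\mathcal U_1=[0,1]$, $\mathcal X_1=[0,\infty)$ and initial storage 1, and it receives an inflow of 1 in leaf 1 only. A thermal plant has $g_2(u)=C_2(u)=u$, $\mathcal U_2=[0,\frac23]$ and $\mathcal X_2=\mathbb R$. Here SP is a linear program, so Assumption 2 holds.

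Leaf 2 needs at least $\frac13$ of a unit of water. The optimal plan therefore releases $\frac23$ at the root and uses thermal output $\frac13$ there. The problems SPM($a$) are unbounded unless $\mu=(1,0)$, and the thermal plant's optimality forces $\pi(0)=1$. At these prices the hydro generator gains $\frac13$ by releasing at the root the water reserved for leaf 2. So no prices support the plan.

## 5 Conclusions

With intersecting polyhedral risk sets and complete markets, the passage from a social plan and its prices to an equilibrium takes two steps. The substitution (7) separates dispatch from hedging, and Lemma 6 shares the planner's residual risk among the agents. The shares at different nodes can be computed independently of one another.

The proof of Theorem 7 uses neither the reservoir dynamics nor the convexity of costs. It applies unchanged to any private feasible sets $F_a$ and to node-dependent costs and outputs, provided that prices satisfying Definition 3 exist.
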